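\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Ftr}{\mathcal{F}_{\mathrm{tr}}}
\newcommand{\ncal}{n_{\mathrm{cal}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hq}{\widehat q}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\loboost}{\texttt{LoBoost}}

\title{Two Thresholds Suffice: A Short Proof of Pointwise Validity\\
for Partition-Based Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local conformal methods calibrate a separate cutoff in each cell of a partition
of the feature space. For \loboost{}, whose cells are selected from the
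calibration covariates, \citet{santos2026} bound the coverage error at a fixed
point by a within-cell discrepancy plus a sampling term. Their proof transforms
the scores to uniform variables, sandwiches one empirical distribution function
between shifts of another, and invokes the Dvoretzky--Kiefer--Wolfowitz
inequality with Massart's constant. We give a proof that needs none of these
steps. It counts the scores below two quantiles of their average distribution
and applies Hoeffding's inequality for indicators, whose short proof we include.
The theorem follows under its original hypotheses, with the worst-case
discrepancy replaced by an averaged one and the rounding term $2/M$ reduced to
$(1-\alpha)/M$, where $M$ is the local calibration size. The same argument gives
their asymptotic theorem for partitions fixed by the training data, which
previously had a separate proof.
\end{abstract}

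\section{Introduction}

Split conformal prediction turns a fitted regressor into intervals that cover a
new response with probability at least $1-\alpha$ \citep{vovk2005,lei2018}.
That probability is an average over test points and calibration samples. A user
who calibrates once and predicts at a particular input $x$ needs to know
something else: the coverage of the interval actually obtained there.

\citet{santos2026} study this quantity for \loboost{}, which calibrates within
cells built from the leaves of a boosted ensemble. Their main guarantee,
Theorem~3 of their paper, is the one that applies to the implemented algorithm.
Suppose the cell of $x$ contains $M\ge1$ calibration points, and the score
distributions in that cell are within Kolmogorov distance $\Omega$ of the one
at $x$. Then, with probability at least $1-\delta$, the realized coverage
satisfies
\begin{equation}\label{eq:target}
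|\Cov-(1-\alpha)|\le\Omega+\sqrt{\frac{\log(2/\delta)}{2M}}+\frac2M .
\end{equation}

The obstacle is that the cell depends on the calibration covariates. After
conditioning on them, the scores are independent but have different laws. The
original proof builds an i.i.d.\ uniform sample from these scores so that it can
control their empirical distribution function at every threshold.

Two thresholds are enough. The cutoff is too small only when too many scores
fall below one fixed number, and too large only when too few fall below another.
Each count is a sum of independent indicators, and its mean depends only on the
\emph{average} of the score distributions. Unequal laws therefore require no
additional work.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short, self-contained proof.} We derive \eqref{eq:target} and
its asymptotic consequence from the intermediate value theorem and Markov's
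inequality. No external concentration result and no lemma of
\citet{santos2026} is assumed. The whole proof consists of
identity~\eqref{eq:count} and Appendices~\ref{app:prop} and~\ref{app:main}.
\item \textbf{One argument for both kinds of partition.} Changing what we
condition on gives their Theorem~2, for partitions fixed by the training data,
together with a finite-sample version of it.
\item \textbf{A sharper bound.} With no extra step, the proof replaces $\Omega$
by the discrepancy of the average score distribution and $2/M$ by
$(1-\alpha)/M$.
\end{itemize}

\subsection{Relation to Other Work}

\paragraph{Concentration of sample quantiles.}
Reducing a quantile deviation to a count and applying the inequality of
\citet{hoeffding1963} is classical; see \citet[Section~2.3.2]{serfling1980} for
i.i.d.\ samples. \citet[Theorem~2]{xia2018} does this for independent variables
with different laws, using their average distribution function. That is the
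closest antecedent of our Proposition~\ref{prop:two}, which is the same argument
written on the coverage scale and with the conformal rank. We do not claim the
device as new. Our contribution is to show that it yields both pointwise
theorems of \citet{santos2026} at full strength.

\paragraph{Calibration-conditional coverage.}
For i.i.d.\ scores, \citet[Proposition~2a]{vovk2012} bounds undercoverage by
counting at one threshold. \citet{duchi2025} revisits that proof and obtains
two-sided bounds, both from the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality
and from Bernstein's inequality at two quantiles. \citet{ramos2026} treat
departures from i.i.d.\ sampling by comparing the law of the realized coverage
with a Beta law. \citet{conrad2026} bound the realized pointwise coverage error
of a kernel-localized method by a bias term plus a calibration term, under
smoothness and density assumptions.

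\paragraph{The existing proof.}
The only proof of \eqref{eq:target} that we know is the original one, and we
keep its first step, conditioning on the covariates. Its constant comes from the
sharp DKW inequality of \citet{massart1990}. The short proof of that inequality
by \citet{reeve2024} still uses a reverse martingale, Doob's maximal inequality,
and a further technical lemma. Our argument has no need for a uniform bound.

\section{Background}

Fix $\alpha\in(0,1)$. Let $\Ftr$ be the $\sigma$-field of the training data and
let $g$ be an $\Ftr$-measurable predictor. Unless stated otherwise, the
calibration pairs $(X_i,Y_i)$, $i\le\ncal$, and the test pair $(X,Y)$ are i.i.d.\
given $\Ftr$. We write $\mathcal S_X$ for the support of $X$ and
$S_i\coloneqq|Y_i-g(X_i)|$ for the scores. Every cumulative distribution
function (CDF) is given the value $1$ at $+\infty$, and $\|\cdot\|_\infty$ is
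the supremum norm.

\subsection{Partition-Based Conformal Prediction}

Given a finite partition of the feature space and a point $x$, let $A$ be the
cell containing $x$, and set
\[
I\coloneqq\{i\le\ncal:X_i\in A\},\qquad M\coloneqq|I|,\qquad
r\coloneqq\lceil(M+1)(1-\alpha)\rceil .
\]
The cutoff $\hq$ is the $r$-th smallest of the scores $(S_i)_{i\in I}$, or
$+\infty$ if $r=M+1$. The interval at $x$ is
$\widehat C(x)\coloneqq[g(x)-\hq,\,g(x)+\hq]$.

Let $N(t)\coloneqq\#\{i\in I:S_i\le t\}$. For real $t$, we have $\hq\le t$
exactly when $N(t)\ge r$. Since $N(t)$ is an integer, this reads
\begin{equation}\label{eq:count}
\hq\le t\quad\Longleftrightarrow\quad N(t)\ge(M+1)(1-\alpha).
\end{equation}
The equivalence holds with ties, and also when $\hq=+\infty$, where both sides
are false.

\subsection{Realized Pointwise Coverage}

Fix a regular conditional law of $Y$ given $(\Ftr,X)$, and let
\[
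F_z(t)\coloneqq\Pr{|Y-g(z)|\le t\mid\Ftr,\,X=z}
\]
be the score CDF at $z$. The test pair is independent of the calibration sample
$\mathcal D_{\mathrm{cal}}$ given $\Ftr$, so the realized coverage at $x$ is
\begin{equation}\label{eq:cov}
\Cov\coloneqq
\Pr{Y\in\widehat C(x)\mid X=x,\,\Ftr,\,\mathcal D_{\mathrm{cal}}}=F_x(\hq).
\end{equation}
In asymptotic statements, all of these objects may depend on an index
$n\to\infty$, while $x$ and $\alpha$ stay fixed. We suppress $n$ and $x$ from
the notation. Thus our $M$, $\Omega$, $p$, and $\Delta$ are the $M_n(x)$,
$\Omega_n(x)$, $p_n(x)$, and $\Delta_n(x)$ of \citet{santos2026}. We also number
the theorems as they do.

\section{Our Argument: Two Thresholds}

We begin with a statement about independent scores and then apply it to cells
fixed by the training data. Section~\ref{sec:selection} treats the main theorem.

\subsection{Concentration of the Cutoff}

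For $\delta\in(0,1)$ and $m\ge1$, define the sampling error
\[
\rho_\delta(m)\coloneqq\sqrt{\frac{\log(2/\delta)}{2m}}+\frac{1-\alpha}{m},
\]
and put $\rho_\delta(0)\coloneqq+\infty$.

\begin{proposition}[Two-threshold bound]\label{prop:two}
Let $\hq$ be the cutoff computed from $m\ge1$ independent real scores
$S_1,\dots,S_m$ whose average CDF
$G(t)\coloneqq\frac1m\sum_{j=1}^m\Pr{S_j\le t}$ is continuous. For each
$\delta\in(0,1)$, with probability at least $1-\delta$, every CDF $F$ satisfies
\[
|F(\hq)-(1-\alpha)|\le\|F-G\|_\infty+\rho_\delta(m).
\]
\end{proposition}

By \eqref{eq:cov}, taking $F=F_x$ turns this into a coverage bound. To use it,
we only have to condition on enough information to fix $I$ while leaving the
scores independent, and then identify $G$.

\subsection{Partitions Fixed by the Training Data}

The first theorem of \citet{santos2026} is the classical cell-conditional
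guarantee; see \citet[Proposition~3]{vovk2012}. The pointwise results do not
depend on it. We include it, with the standard counting proof, so that all three
theorems are covered.

\begin{theorem}[Coverage within a cell]\label{thm:cell}
Let the partition be $\Ftr$-measurable, and assume only that the calibration and
test pairs are exchangeable given $\Ftr$. Each cell $A$ of positive conditional
probability satisfies
$\mathbb P(Y\in\widehat C(X)\mid\Ftr,\,X\in A)\ge1-\alpha$, and hence
$\mathbb P(Y\in\widehat C(X)\mid\Ftr)\ge1-\alpha$.
\end{theorem}

For the pointwise statement we return to i.i.d.\ sampling and define
\[
p\coloneqq\Pr{X\in A\mid\Ftr},\qquad
F_A(t)\coloneqq\Pr{|Y-g(X)|\le t\mid\Ftr,\,X\in A},\qquad
\Delta\coloneqq\|F_A-F_x\|_\infty .
\]
If $p=0$, then $M=0$ almost surely, and $F_A$ may be any continuous CDF.

\begin{theorem}[Pointwise coverage for a fixed partition]\label{thm:frozen}
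Let $x$ be any point of the feature space, let the partition be
$\Ftr$-measurable, and let $F_A$ be continuous. For each $\delta\in(0,1)$, with
conditional probability at least $1-\delta$ given $\Ftr$ and $I$,
\[
|\Cov-(1-\alpha)|\le\Delta+\rho_\delta(M).
\]
If $\ncal\,p\pto\infty$ and $\Delta\pto0$, then $\Cov\pto1-\alpha$.
\end{theorem}

The last sentence is Theorem~2 of \citet{santos2026}. Here the average CDF in
Proposition~\ref{prop:two} is $F_A$ itself, and $F_x$ is allowed to have jumps.

\section{Partitions Selected from Calibration Covariates}\label{sec:selection}

Now let the partition depend on everything in
$\mathfrak G\coloneqq\sigma(\Ftr,X_1,\dots,X_{\ncal})$. This allows the
refinement and merging steps of \loboost{}, which do not use the calibration
responses. Define the worst-case and averaged discrepancies
\[
\Omega\coloneqq\sup_{z\in A\cap\mathcal S_X}\|F_z-F_x\|_\infty,
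\qquad
\overline\Omega\coloneqq
\Bigl\|\frac1M\sum_{i\in I}F_{X_i}-F_x\Bigr\|_\infty ,
\]
with $\overline\Omega\coloneqq0$ when $M=0$. The covariates lie in
$\mathcal S_X$ almost surely, so the triangle inequality gives
$\overline\Omega\le\Omega$.

\begin{theorem}[Pointwise coverage for a selected partition]\label{thm:main}
Let $x\in\mathcal S_X$, let the partition be $\mathfrak G$-measurable, and let
$F_z$ be continuous for all $z\in A\cap\mathcal S_X$. For each
$\delta\in(0,1)$, on $\{M\ge1\}$ and with conditional probability at least
$1-\delta$ given $\mathfrak G$,
\begin{equation}\label{eq:main}
|\Cov-(1-\alpha)|\le
\overline\Omega+\sqrt{\frac{\log(2/\delta)}{2M}}+\frac{1-\alpha}{M}.
\end{equation}
In particular, \eqref{eq:target} holds with at least this probability. If
$M\pto\infty$ and either $\Omega\pto0$ or $\overline\Omega\pto0$, then
$\Cov\pto1-\alpha$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~3 of \citet{santos2026}. The gain from
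averaging can be large for merged cells. If a fraction $\gamma$ of the
calibration points in $A$ have arbitrary continuous score CDFs and the others
have CDF $F_x$, then $\overline\Omega\le\gamma$, whereas $\Omega$ can equal $1$.

\section{Discussion and Final Remarks}

\paragraph{What has been removed.}
Table~\ref{tab:compare} compares the two approaches. The one probabilistic
estimate left in the main proof is a tail bound for a sum of indicators, and the
theorem itself contains such a bound. Indeed, if all scores are uniform on
$[0,1]$, then $\Omega=0$ and, for $u\in(0,1)$, the event $\{\Cov\le u\}$ is the
event that a $\mathrm{Binomial}(M,u)$ count reaches $r$.

\begin{table}[ht]
\centering\small
\caption{\textbf{Ingredients of the two approaches.} The first three rows
concern Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{@{}p{0.17\linewidth}p{0.42\linewidth}p{0.33\linewidth}@{}}
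\toprule
Task & \citet{santos2026} & This paper\\
\midrule
Unequal score laws & Probability integral transform of each score, then a
sandwich of empirical CDFs & Linearity of expectation\\
\addlinespace
Concentration & Sharp DKW inequality (cited) & Two sums of indicators
(bound proved here)\\
\addlinespace
Conformal rank & Exclusion of ties and a rounding estimate &
Identity~\eqref{eq:count}\\
\addlinespace
Theorem~\ref{thm:frozen} & Separate proof using a Chernoff bound, the Beta law
and its moments, and Chebyshev's inequality & Proposition~\ref{prop:two} again,
and Chebyshev's inequality\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope.}
The event in Proposition~\ref{prop:two} does not depend on $F$, so
\eqref{eq:main} holds simultaneously at all points of the cell, each with its
own $\overline\Omega$. Neither boosting nor the form of the score plays a role
in the proof. Showing that a particular ensemble produces cells with small
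discrepancy is a separate question. The sufficient conditions of
\citet{santos2026} address it and can be combined with
Theorems~\ref{thm:frozen} and~\ref{thm:main} without change. As in the original
result, the partition may not depend on the calibration responses.

\appendix

\section{Proofs of Theoretical Results}

We prove the statements in the order in which they appear. The main theorem uses
only Appendices~\ref{app:prop} and~\ref{app:main}.

\subsection{The Two-Threshold Bound}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\varepsilon\coloneqq\sqrt{\log(2/\delta)/(2m)}$. The count $N(t)$ is a sum
of $m$ independent indicators and has mean $mG(t)$.

\emph{Step 1: the count at a fixed threshold.}
We recall the usual proof of Hoeffding's bound. For an indicator $B$ with mean
$\theta$, the function
\[
\psi(\lambda)\coloneqq\log\E{e^{\lambda(B-\theta)}}
=\log(1-\theta+\theta e^\lambda)-\lambda\theta
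\]
has $\psi(0)=\psi'(0)=0$ and $\psi''=v(1-v)\le1/4$, where
$v=\theta e^\lambda/(1-\theta+\theta e^\lambda)$. Hence
$\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$. Independence and Markov's
inequality with $\lambda=\pm4\varepsilon$ give, for each real $t$ and each sign,
\begin{equation}\label{eq:hoeffding}
\Pr{\pm\bigl(N(t)-mG(t)\bigr)\ge m\varepsilon}
\le e^{-4m\varepsilon^2+2m\varepsilon^2}=\delta/2 .
\end{equation}

\emph{Step 2: the two thresholds.}
Set
\[
a\coloneqq1-\alpha-\varepsilon<1,\qquad
b\coloneqq1-\alpha+\rho_\delta(m)=\frac{(m+1)(1-\alpha)}{m}+\varepsilon>0 .
\]
If $a>0$, continuity provides a real $s$ with $G(s)=a$. If $b<1$, it provides a
real $t$ with $G(t)=b$. By monotonicity of $G$ and \eqref{eq:count},
\begin{align*}
G(\hq)<a&\ \Longrightarrow\ \hq\le s
\ \Longrightarrow\ N(s)\ge m(1-\alpha)=mG(s)+m\varepsilon,\\
G(\hq)>b&\ \Longrightarrow\ \hq>t
\ \Longrightarrow\ N(t)<(m+1)(1-\alpha)=mG(t)-m\varepsilon .
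\end{align*}
Each event has probability at most $\delta/2$ by \eqref{eq:hoeffding}. If
$a\le0$ the first event is empty, and if $b\ge1$ the second is empty. Thus, with
probability at least $1-\delta$, we have $a\le G(\hq)\le b$ and so
$|G(\hq)-(1-\alpha)|\le\rho_\delta(m)$. The claim follows because
$|F(\hq)-G(\hq)|\le\|F-G\|_\infty$.
\end{proof}

\subsection{Partitions Fixed by the Training Data}\label{app:frozen}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
Work conditionally on $\Ftr$ and give the test pair the index
$k\coloneqq\ncal+1$. Let $J\coloneqq\{i\le k:X_i\in A\}$. Call an index $i$
\emph{good} if $i\in J$ and fewer than $(1-\alpha)|J|$ indices $j\in J$ have
$S_j<S_i$. However ties are ordered, the $\lceil(1-\alpha)|J|\rceil$ smallest
scores in $J$ have good indices. By exchangeability,
\[
\Pr{k\text{ is good}}=\frac{\E{\#\text{good indices}}}{k}
\ge(1-\alpha)\frac{\E{|J|}}{k}=(1-\alpha)\Pr{X_k\in A}.
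\]
When $X_k\in A$, we have $|J|=M+1$. In that case $k$ is good exactly when fewer
than $r$ calibration scores in $A$ lie strictly below $S_k$, that is, when
$S_k\le\hq$. Dividing by $\Pr{X_k\in A}$ gives the first claim, and summing the
display over cells gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Given $\Ftr$ and $I$, the scores $(S_i)_{i\in I}$ are i.i.d.\ with CDF $F_A$.
For $M\ge1$, Proposition~\ref{prop:two} with $G=F_A$ and $F=F_x$ gives the bound
by \eqref{eq:cov}. For $M=0$ the bound is trivial.

Given $\Ftr$, the count $M$ is binomial with mean $\mu\coloneqq\ncal\,p$ and
variance at most $\mu$. For any $K>0$ and $L\ge2K$, Chebyshev's inequality gives
$\Pr{M\le K}\le\Pr{\mu<L}+4/L$. Letting $n\to\infty$ and then $L\to\infty$ shows
that $M\pto\infty$. Hence, for fixed $\eta>0$ and $\delta\in(0,1)$,
\[
\Pr{|\Cov-(1-\alpha)|>\eta}\le\delta+\Pr{\Delta+\rho_\delta(M)>\eta}
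\longrightarrow\delta .
\]
Since $\delta$ is arbitrary, $\Cov\pto1-\alpha$.
\end{proof}

\subsection{Partitions Selected from Calibration Covariates}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditioning on $\mathfrak G$ fixes $g$, $A$, $I$, and $M$. Since the pairs are
i.i.d.\ given $\Ftr$, the scores $(S_i)_{i\in I}$ are then independent, with
CDFs $F_{X_i}$. On $\{M\ge1\}$ their average $G$ is almost surely continuous,
and $\|F_x-G\|_\infty=\overline\Omega$. Proposition~\ref{prop:two} with $F=F_x$
gives \eqref{eq:main} by \eqref{eq:cov}. This implies \eqref{eq:target}, since
$\overline\Omega\le\Omega$ and $1-\alpha<2$.

Under either asymptotic hypothesis, $\overline\Omega+\rho_\delta(M)\pto0$ for
each fixed $\delta$. Therefore, for every $\eta>0$,
\[
\Pr{|\Cov-(1-\alpha)|>\eta}\le\delta+\Pr{\overline\Omega+\rho_\delta(M)>\eta}
\longrightarrow\delta ,
\]
and letting $\delta\downarrow0$ completes the proof.
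\end{proof}

\end{document}
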